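\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,xspace,tikz}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\uno}{{\tt TORO-UNO}\xspace}
\newcommand{\tsp}{{\tt TSP}\xspace}
\newcommand{\sat}{{\tt 3-SAT}\xspace}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\huge Unlabeled Tabletop Rearrangement without Overlaps:\\
Hardness Reductions and a\\ $2^{O(\sqrt{n\log n})}$-Time Exact Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot must carry $n$ interchangeable objects, one at a time, to $n$
goal positions on a table, and no goal overlaps a start. Minimizing
the travel of the end-effector is the bipartite traveling salesman
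problem in the Euclidean plane. It is NP-hard, and its optimal tours
may cross themselves. This paper solves it exactly in
$2^{O(\sqrt{n\log n})}$ time on a real RAM. The exact methods
previously available for it ignore the geometry and have exponent
$n^{1-o(1)}$. A reduction of matching size accompanies the algorithm:
a 3-SAT formula with $m$ clauses can be encoded with $O(m^2/\log m)$
objects, so a further saving in the exponent would carry over to
3-SAT. If the objects come in two types, then $O(m)$ objects suffice.
Both reductions use coordinates with polynomially many bits.
\end{abstract}

\section{Introduction}

A packaging robot often handles identical items, and any item may go
to any free slot. If no slot is blocked by an item, each item is
grasped exactly once. What remains to be chosen is which item goes to
which slot, and in what order. These choices determine how far the
end-effector travels.

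Han, Stiffler, Krontiris, Bekris and Yu \cite{Han} call this task
\uno: tabletop object rearrangement with overhand grasps, unlabeled,
with no overlaps. They prove that it and its labeled counterpart are
NP-hard, solve both optimally with a solver for the traveling salesman
problem (\tsp), and conclude that the problems are of similar
complexity. However, their hardness proofs start from Euclidean \tsp,
while their algorithms end in general \tsp. The former takes
$2^{O(\sqrt n)}$ time \cite{BBKK}, and the best known exponent for the
latter is nearly linear. This leaves open whether the geometry of the
table helps to find an optimal plan.

This paper shows that it helps greatly for objects of one type, and
that a second type removes the advantage.
\begin{itemize}
\item \uno can be solved exactly in $2^{O(\sqrt{n\log n})}$ time on a
real RAM (Theorem~\ref{t:alg}). No assumption is made about the spacing
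or distribution of the positions. This is the main result.
\item A \sat formula with $m$ clauses reduces to \uno with
$n=O(m^2/\log m)$ objects (Theorem~\ref{t:hard}). Hence
$\sqrt{n\log n}=O(m)$, and the algorithm takes $2^{O(m)}$ time on
these instances.
\item With two types of objects, or with individual labels, $O(m)$
objects suffice (Theorem~\ref{t:two}).
\end{itemize}
The reductions use coordinates with polynomially many bits, so the
objects may be exponentially small relative to the table. They relate
the problems to \sat and are not unconditional lower bounds.

The factor $\sqrt{\log n}$ has one source in both directions. A bundle
of nearly parallel moves can be shifted sideways by any of $n^{c}$
positions. The shift holds $c\log n$ bits and is felt on both sides of
the bundle. The reduction uses it to send many bits across the bundle
with one row of points. The algorithm describes a cut of the unknown
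plan by paying about $\log n$ bits for a step along a bundle, but only
$O(1)$ bits, on average, for each move that it crosses.

\section{Contribution Relative to Prior Work}

The \emph{bipartite} \tsp is a special case of the swapping problem
\cite{AH}, and its Euclidean version has constant-factor
approximations \cite{BS}. Garc\'ia and Tejel \cite{GT} solve it in
polynomial time for points in convex position. For arbitrary planar
point sets, the only earlier exact bounds that the author knows are
those for arbitrary weights. These include exponential-time algorithms
\cite{HK,OSN,Ned} and a recent randomized bound of
$2^{O(n\log\log n/(\log n)^{1/8})}$ \cite{WRI}. The last bound assumes
the counting algorithm behind an announced refutation of the
Exponential Time Hypothesis (ETH). The present paper uses neither that
algorithm nor ETH, which is why its hardness results are stated as
reductions.

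\emph{Euclidean} \tsp was solved in $n^{O(\sqrt n)}$ time by guessing a
planar separator point by point \cite{HCL}. The same bound holds for
counting many crossing-free structures \cite{MM}. De Berg et al.\
\cite{BBKK} reach $2^{O(\sqrt n)}$ because an optimal tour cannot have
many long edges close together. A rearrangement plan can have both
crossings and such edges, so neither method applies directly. Two
ingredients are adapted from \cite{BBKK}: nested neighborhoods of a
separator, and pruning by the rank-based method \cite{BCKN}.

The \emph{exchange argument} in Lemma~\ref{l:cross} is a Euclidean
relative of the cactus structure that Marx, Pilipczuk and Pilipczuk
\cite{MPP} use for walks in planar digraphs. The decomposition in
Section~\ref{s:dec} is a variant of geometric random sampling
\cite{CS}. The sweep in Section~\ref{s:cuts} follows the disc-packing
proofs of the planar separator theorem \cite{MTTV,HP}.

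The \emph{reductions} use the exclusive-or technique of Garey, Johnson
and Tarjan \cite{GJT} for planar Hamiltonicity, Koebe's disc packings
\cite{Koe}, and disc radii as dual variables, as in \cite{JP}. The
additional ingredient is the transfer of data by shifting a bundle,
arranged so that the total length does not depend on the data.

\section{Problem Statement}

\subsection{Rearrangement with No Overlaps}

Start positions are \emph{red} points and goal positions are
\emph{blue} points in the plane. An object at a goal never collides
with an object at a start, and a lifted object passes above all
others. The end-effector begins at a rest position $s_M$ and finishes
at $g_M$. As in \cite{Han}, each object is carried once, so the cost of
grasps and releases is fixed. Color $s_M$ blue and $g_M$ red.

\begin{problem}[\uno]
Given $n$ starts, $n$ goals, $s_M$ and $g_M$, find a shortest path from
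$s_M$ to $g_M$ that visits all $2n+2$ points once and alternates in
color.
\end{problem}

In the \emph{two-type} variant, each start and goal has type 1 or 2,
and an object must be carried to a goal of its own type. In the
\emph{labeled} variant, every object has its own type.

\begin{observation}\label{o:closed}
If $s_M=g_M$ is placed above a start, an optimal plan yields a shortest
closed alternating tour of the starts and goals, subject to the types.
\end{observation}

Indeed, a closed tour can be begun at that start, and shortcutting the
rest position turns a plan into a closed tour that is no longer. Thus
\uno contains the Euclidean bipartite \tsp, and the reductions may work
with closed tours.

\subsection{Model of Computation}

The algorithm runs on a real RAM with square roots, as in \cite{BBKK}.
Remark~\ref{r:bits} treats finite precision. The reductions run in
polynomial time on a Turing machine. Logarithms are to base 2.

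\section{Hardness of Rearrangement with No Overlaps}

A formula is first encoded in a stack of planar graphs, and the stack
is then placed on the table. Section~\ref{s:alg} can be read
independently of this one.

\subsection{Layers and Gadgets}

A \emph{layer} is a bipartite multigraph on red and blue vertices,
drawn without crossings in a horizontal strip. It touches the boundary
only in \emph{ports}, which are blue vertices on the upper line and red
vertices on the lower line. A \emph{stack} is a sequence of layers,
from top to bottom. A \emph{link} joins any lower port of one layer to
any upper port of the next. A \emph{tour} of the stack is a Hamiltonian
cycle made of layer edges and links. It is \emph{sorted} if its links
preserve the left-to-right order in every gap between layers.

An edge is \emph{forced} if one of its ends has degree two and is not a
port. Every tour uses all forced edges. A forced edge may be subdivided
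by an even number of vertices whenever convenient. Every port will lie
on a forced edge, and so carries at most one link. The \emph{state} of
an edge says whether the tour uses it.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=.62,every node/.style={font=\scriptsize}]
\draw (0,2)--(3,2) (0,.2)--(3,.2);
\foreach \i in {1,...,4}{\draw[very thick] (.6*\i,.2)
 node[below]{$b_\i$}--(.6*\i,2) node[above]{$a_\i$};}
\node at (1.5,-1.4){(a)};
\begin{scope}[xshift=4.5cm]
\draw[dotted] (-.4,2.6)--(2.4,2.6);
\draw[very thick] (0,2.6)--(0,2)--(.5,1.3) (1,2.6)--(1,2)
 (2,2.6)--(2,2)--(1.5,1.3) (1,.6)--(1,-.4);
\draw (1,2)--(.5,1.3)--(1,.6)--(1.5,1.3)--cycle;
\node at (-.35,2){$t_1$};\node at (1.35,2.1){$t_2$};
\node at (2.35,2){$t_3$};\node at (.2,1.15){$c$};
\node at (1.85,1.2){$c'$};\node at (1.3,.45){$z$};
\node at (1,-1.4){(b)};
\end{scope}
\begin{scope}[xshift=8.6cm]
\draw[dotted] (.6,2.6)--(3.5,2.6) (.6,-.4)--(3.5,-.4);
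\draw[very thick] (0,2.2)--(0,1.5) (0,.7)--(0,0);
\foreach \i in {0,1,2}{\draw (1.5*\i,1.5) node[left]{$p_\i$}
 --(1.5*\i,.7) node[left]{$q_\i$};}
\foreach \i in {1,2}{\draw[very thick]
 (1.5*\i,2.6) node[above]{$u_\i$}--(1.5*\i,1.5)
 (1.5*\i,.7)--(1.5*\i,-.4) node[below]{$v_\i$};
 \draw (1.5*\i-1.5,1.5)--(1.5*\i,2.6) (1.5*\i-1.5,.7)--(1.5*\i,-.4);}
\node at (1.5,-1.4){(c)};
\end{scope}
\end{tikzpicture}
\caption{(a) Exclusive-or. (b) Reader. (c) A stem and two optional
columns. Thick lines are forced paths.}
\label{f:gadgets}
\end{figure}

Four gadgets are used.

\emph{Bit.} Replace a forced edge by a path of five edges and double
the middle one. A tour uses exactly one copy, and may use either.

\emph{Exclusive-or} (Fig.~\ref{f:gadgets}a). Let edges $e$ and $f$
border a common face. Subdivide them by $a_1,\dots,a_4$ and
$b_1,\dots,b_4$. Join each $a_i$ to $b_i$ by a forced path, a
\emph{rung}, whose length fits the colors. Each $a_i$ needs one more
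edge. So the tour uses either $a_2a_3$ and both end pieces of $e$
(``on''), or $a_1a_2$ and $a_3a_4$ (``off''). The same holds for $f$.
Equal patterns close a short cycle. Different patterns give one path
through the gadget, joining the ends of the edge that is on. Thus
exactly one of $e,f$ is used, and the end pieces of each show its
state.

\emph{Choice.} Replace a forced edge by a path that contains three
edges $p_1q_1,p_2q_2,p_3q_3$ in this order and is otherwise forced.
Beside it draw a cycle that contains $u_1v_1,u_2v_2,u_3v_3$ and is
otherwise forced. Add the edges $p_iu_i$ and $q_iv_i$. A tour uses one
perfect matching of each cycle $p_iu_iv_iq_i$. Call $i$ selected if
$p_iq_i$ is unused. If no index is selected, the new cycle is isolated.
If $i<j$ are consecutive selected indices, then
$q_i\cdots p_ju_j\cdots v_iq_i$ is a short cycle. A single selected
index gives one path through the gadget. Thus exactly one of the edges
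$p_iq_i$ is unused.

\emph{Relay.} Let $e$ border a face that also has a forced edge. Put a
new bit on that edge and join one copy to $e$ by an exclusive-or. This
imposes no condition, and turns $e$ into two pieces with the same
state. Repeat until there are $j+1$ pieces, and double $j$ of them.
Whenever $e$ is used, it now carries a freely chosen $j$-bit message.
Both the state and the message can be read from either side of $e$.

To \emph{impose} a condition is to modify a layer so that the new tours
are precisely the old tours satisfying the condition, continued through
the new vertices. A \emph{work area} is a closed topological disc in
the strip that meets the layer only in arcs on its boundary and in
chords that are parts of forced edges. At least one boundary arc must
belong to a forced edge. The edges with boundary arcs are
\emph{visible}.

\begin{lemma}\label{l:logic}
Consider a work area with $\ell$ chords, and a Boolean circuit $\Phi$
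whose inputs are states of visible edges and auxiliary variables. The
condition that $\Phi$ accepts for some auxiliary values can be imposed
by adding $O((\ell+|\Phi|)^2)$ vertices in the work area.
\end{lemma}
\begin{IEEEproof}
With more auxiliary variables, the condition is a conjunction of
$O(|\Phi|)$ constraints ``exactly one of $x,y,z$ is true'' \cite{Sch}.
On the forced boundary arc, place a bit for each auxiliary variable and
a choice gadget for each constraint. Shrink the disc so that one copy
of each bit and all edges $p_iq_i$ are visible. For every occurrence of
a variable, draw a curve from its edge to the corresponding edge
$p_iq_i$. Drawn as chords of the disc, the curves cross each other and
each original chord at most once.

It remains to make the states at the ends of each curve differ. Treat
the curves in turn. Where a curve crosses a forced edge, insert a bit,
and then replace each piece of the curve by an exclusive-or. This
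chains an odd number of negations. A later curve meets a treated curve
in four forced rungs, so each crossing costs $O(1)$ vertices.
\end{IEEEproof}

\subsection{A Stack for a Formula}

\subsubsection*{Wires}
A \emph{column} is a forced path on four vertices from an upper port to
a lower port. A \emph{reader} (Fig.~\ref{f:gadgets}b) has three upper
ports, joined by forced paths to blue vertices $t_1,t_2,t_3$. It also
has red vertices $c,c'$, a blue vertex $z$ with a forced edge leading
down, and the edges $t_1c,t_2c,t_2c',t_3c',zc,zc'$. A tour uses a
perfect matching of the cycle $t_2czc'$. It joins ports 1 and 2 (value
0) or ports 2 and 3 (value 1), and leads the remaining port to $z$.
Each of $zc$ and $zc'$ shows the value.

A \emph{writer} is a reader turned upside down, with the colors
exchanged and the names of the two values exchanged. Suppose that three
paths of a tour, called \emph{strands}, join the ports of a writer to
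those of a reader in order. Different values would close a short cycle.
Equal values give one path from $z$ to $z$ through all three strands.
Three strands thus form a \emph{wire} that carries one bit.

\subsubsection*{Registers}
Let $\Psi$ be a 3-CNF formula with $m$ clauses. After the usual
linear-size transformation, each variable occurs $O(1)$ times. Divide
the variables into $k=\lceil m^{1/3}\rceil$ blocks with $O(m^{2/3})$
occurrences each, and divide the clauses likewise. Let
$H=\lceil m^{\eta}\rceil$. The constant $\eta>0$ is small enough that
every factor $H^{O(1)}$ below is $O(m^{1/10})$. Put
$b=\lfloor\log H!\rfloor=\Theta(H\log m)$.

For each variable block and clause block, split the occurrences that
they share into \emph{packets} of at most $b$ occurrences. There are
$O(m/b+k^2)=O(m/b)$ packets. Encode the truth values in a packet
injectively as a permutation of $\{1,\dots,H\}$, using the factorial
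number system. A \emph{register} consists of $H\lceil\log H\rceil=O(b)$
consecutive wires and holds one permutation. Each packet has one
register in its variable block and one in its clause block.

From left to right, arrange the registers of the variable blocks, then
$H$ or $H+1$ idle wires, then the registers of the clause blocks. Keep
each block contiguous. The number of wires is an even number $w=O(m)$.

\subsubsection*{Top and bottom layers}
The top layer has $w$ writers. Forced paths join their vertices $z$ in
the pairs $(1,2),(3,4),\dots$. The bottom layer has $w$ readers, joined
in the pairs $(2,3),\dots,(w-2,w-1)$ and $(1,w)$. If every wire is a
path from top to bottom, the result is one cycle.

All values in the top layer are visible from its upper face, so the
blocks have disjoint work areas there. For a variable block, impose
that its registers encode one assignment to its variables. For a clause
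block, impose that its registers encode values that satisfy its
clauses. Each circuit has size $m^{2/3}H^{O(1)}$. By
Lemma~\ref{l:logic}, the top layer has
$O(k\,m^{4/3+1/5})=O(m^{28/15})$ vertices.

\subsubsection*{Transfer layers}
Between the top and bottom layers, each packet gets a \emph{group} of
layers. A group alternates $H+1$ \emph{combs} with $H$ identical
\emph{transfer layers}, beginning and ending with a comb. A comb
consists of $3w$ columns.

Let $\rho$ and $\rho'$ be the left and right registers of the packet,
and let $Q\ge3H$ strands lie between them. For each wire of $\rho$ and
$\rho'$, the transfer layer has a reader above a writer, joined by a
forced path, the \emph{stem}. It has a column for each strand left of
$\rho$ or right of $\rho'$. Between the registers it has $H$
\emph{optional columns}, then $Q-H-1$ columns, then $H$ more optional
columns.

The $j$-th optional column from $\rho$ is a path from an upper port
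$u_j$ to a lower port $v_j$ (Fig.~\ref{f:gadgets}c). It is forced apart
from a middle edge $p_jq_j$, with $p_j$ red and above $q_j$. The
rightmost stem of $\rho$ gets such an edge $p_0q_0$. For
$1\le j\le H$, add $p_{j-1}u_j$ and $q_{j-1}v_j$, and call
$p_{j-1}q_{j-1}$ \emph{gate} $j$. If gate $j$ is used, both ports of
column $j$ take links, and the column is \emph{open}. Otherwise the
tour goes from $p_{j-1}$ to $q_{j-1}$ through column $j$, whose ports
take no links.

Let $F_j$ be the face between gate $j$ and column $j$. Make gate $j$ a
relay for a number in $\{1,\dots,H\}$, with its rungs in $F_j$. A work
area that crosses the other stems of $\rho$ sees all values read and
written for $\rho$, and the left side of gate 1. There, impose the
following:
\begin{itemize}
\item the readers hold a permutation $(h_1,\dots,h_H)$;
\item the writers hold $(h_2,\dots,h_H,h_1)$;
\item gate 1 is used and carries $h_1$.
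\end{itemize}
For $j<H$, a work area in $F_j$ sees gates $j$ and $j+1$. There, impose
that gate $j+1$ is used exactly when gate $j$ is used and carries a
number greater than $j$, and that it then carries the same number. As a
result, exactly the $h_1$ optional columns nearest to $\rho$ are open.

The side of $\rho'$ is the mirror image, except that its first gate
carries $H+1-h_1'$, where $h_1'$ is the first entry read for $\rho'$.
Each port of the comb above takes exactly one link. So does each upper
port of the transfer layer outside the optional columns. Hence exactly
$H+1$ optional columns are open, and in every tour
\begin{equation}\label{e:equal}
h_1=h_1'.
\end{equation}

\begin{lemma}\label{l:stack}
The stack has $O(m^2/\log m)$ vertices. It has a sorted tour if and
only if $\Psi$ is satisfiable.
\end{lemma}
\begin{IEEEproof}
Below the top layer there are $O(Hm/b)=O(m/\log m)$ layers, each with
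$O(w)+H^{O(1)}=O(m)$ vertices.

With sorted links, every strand outside $\rho$ and $\rho'$ passes
through one column of a transfer layer and returns to its own position
in the next comb. The strands of $\rho$ and $\rho'$ meet their own
readers and writers. So all wires preserve their values between a
writer and the next reader. By \eqref{e:equal}, the $H$ transfer layers
of a group compare all entries of $\rho$ and $\rho'$. A sorted tour
therefore gives the clause blocks the values chosen by the variable
blocks, and $\Psi$ is satisfiable.

Conversely, write the codes of a satisfying assignment in the top
layer, open the columns that they prescribe, and use sorted links. All
imposed conditions hold. Each wire is one path from top to bottom, and
the columns that are not open lie on detours of these paths. This is a
sorted tour.
\end{IEEEproof}

\subsection{Placing the Stack on the Table}

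Any remaining parallel edges can be merged, so assume that the layers
are simple graphs.

\begin{lemma}\label{l:pack}
A layer with $\nu$ vertices can be realized by discs with disjoint
interiors in a strip of height 1, as follows. Two discs touch exactly
when their vertices are adjacent. A disc touches a boundary line
exactly when its vertex is a port on that line, and the ports keep
their order. For some $\gamma=2^{-\nu^{O(1)}}$, all radii and all
nonzero disc--disc and disc--line distances are at least $\gamma$, and
all coordinates are at most $1/\gamma$ in absolute value. The centers
can be computed to $j$ bits in time polynomial in $\nu$ and $j$.
\end{lemma}
\begin{IEEEproof}
Add two adjacent vertices for the boundary lines, each joined to its
ports. Add paths of length two until the plane graph is 2-connected,
and put a new vertex in each face, joined to the whole face. The result
is a triangulation with $O(\nu)$ vertices and no new edge between old
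vertices. Choose an outer face that contains the two line vertices.

By Koebe's theorem \cite{Koe}, the triangulation is the contact graph
of a disc packing whose three outer discs have radius 1. The smallest
radius $r$ is at least $2^{-O(\nu\log\nu)}$, and the packing can be
approximated in time polynomial in $\nu$ and the number of bits
\cite{Moh}; see also \cite{DLQ}.

Every inner disc is at distance at least $r/3$ from the polygon through
the centers of its neighbors. To see this, let its radius be $r_0$, and
take consecutive neighbors with radii $r_1,r_2$. By Stewart's theorem,
their contact point has squared distance
$r_0^2+4r_0r_1r_2/(r_1+r_2)\ge r_0^2+2r_0r$ from the center. It is
therefore at least $(\sqrt3-1)r$ from the disc. A point on the same
side of the polygon, at distance $d$ from the contact point, lies at
depth $d$ inside a neighbor. Its distance from the disc is at least
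$\max\{d,(\sqrt3-1)r-d\}>r/3$.

Consequently, discs that do not touch are at least $r/3$ apart. Also,
the contact point $O$ of the two line discs is at least $r/3$ from
every other disc. Invert in the unit circle about $O$. The two line
discs become half-planes at distance 1, and the other discs end up
within $3/r$ of $O$. Distances shrink by a factor of at most 9, because
the packing lies within distance 3 of $O$. Finally, rotate and reflect
as needed, and discard the added discs.
\end{IEEEproof}

\begin{theorem}\label{t:hard}
A 3-CNF formula with $m$ clauses can be transformed in polynomial time
into a \uno instance with $O(m^2/\log m)$ congruent discs, whose
coordinates are rationals with $m^{O(1)}$ bits. From any optimal plan,
satisfiability can be decided in polynomial time.
\end{theorem}
\begin{IEEEproof}
Let the stack have $\nu$ vertices. Assume that its color classes have
equal size, since otherwise it has no tour and $\Psi$ is unsatisfiable.
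Apply Lemma~\ref{l:pack} to all layers other than combs, with a common
$\gamma\le\min\{1/8,1/\nu\}$. Use the same realization for all transfer
layers of a group. Put
\[
S=4\nu/\gamma^3,\qquad X=\nu S,\qquad M=8\nu X^3/\gamma^2 .
\]
Realize each column of a comb as a vertical chain of four discs of
radius $1/8$. Within a group, call the comb columns up to and including
those of $\rho$ \emph{remote}. Put them at $x=\dots,-2S,-S$, and put
the other columns at $x=1,2,\dots$. Place the strips below one another
with gaps of height $M$. The disc centers are the red and blue points.
All of them have $|x|\le X$. Ports on a common line differ by at least
$2\gamma$ in $x$, because their discs touch that line and do not
overlap.

\emph{Slack.} For a point $p$ of radius $r_p$ in layer $i$, let
$a_p=r_p-iM$ if $p$ is red, and $a_p=r_p+iM$ if it is blue. The
\emph{slack} of a red--blue pair $pq$ is $|pq|-a_p-a_q$. The length of
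an alternating cycle through all points is $2\sum a_p$ plus its total
slack.

Let red $p$ lie in layer $i$ and blue $q$ in layer $j$. If $j=i$, the
slack is the distance between the discs. If $j<i$, it is at least
$M-1$. If $j>i$, it is at least $j-i-1$, plus the distance of $p$'s
disc from its lower line, plus the distance of $q$'s disc from its
upper line. So layer edges have slack 0, links have nonnegative slack,
and all other pairs have slack at least $\gamma$.

A link with horizontal offset $\Delta$ has slack
$\Delta^2/(\sqrt{D^2+\Delta^2}+D)$, where $M\le D\le M+1$. Multiplied
by $2M$, this lies between $\Delta^2-8X^3/M$ and $\Delta^2$. Define the
\emph{energy} $E$ of a tour of the stack as the sum of $\Delta^2$ over
its links. Then
\begin{equation}\label{e:energy}
E-\gamma^2\le 2M\cdot(\text{total slack})\le E .
\end{equation}
In particular, its total slack is less than $\gamma/2$.

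\emph{Energy.} Suppose that $\Psi$ is satisfiable. For any tour of the
stack, let $E^\circ$ be the energy obtained by pairing its linked ports
in sorted order in each gap. Undoing an inverted pair of links lowers
the energy by twice the product of the two port distances. Hence
$E\ge E^\circ+8\gamma^2$ for an unsorted tour, and
$E\ge E^\circ+4S\gamma$ if some inversion involves a remote column.

Only the gaps next to transfer layers contribute a variable amount to
$E^\circ$. In these gaps, sorting always pairs the remote columns with
the same ports, and all other offsets are at most $2/\gamma$. Thus
$E^\circ$ varies by at most $4\nu/\gamma^2=S\gamma$ over all tours.

Now suppose that no inversion involves a remote column. Then, within
each group, the wires of $\rho$ pass correctly between transfer layers.
So $h_1$ takes each value in $\{1,\dots,H\}$ exactly once. By
\eqref{e:equal}, $h_1$ determines all open columns. The transfer layers
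of the group have the same realization, as do its combs. Therefore
$E^\circ$ has one and the same value $E^*$ for all such tours.

It follows that sorted tours have energy $E^*$, and all other tours of
the stack have energy at least $E^*+8\gamma^2$. By \eqref{e:energy} and
the bounds on slack, a sorted tour is shorter, by at least
$3\gamma^2/M$, than every alternating cycle that is not a sorted tour.

\emph{Rounding.} Move each point by at most $\gamma^2/(2\nu M)$ to
rational coordinates. Each cycle changes in length by at most
$\gamma^2/M$. Objects of radius $\gamma/2$ do not overlap. By
Lemma~\ref{l:stack}, a shortest cycle is a sorted tour exactly when
$\Psi$ is satisfiable. Observation~\ref{o:closed} completes the proof.
\end{IEEEproof}

\subsection{Two Types of Objects}

\begin{theorem}\label{t:two}
For the two-type variant and for the labeled variant, the conclusion of
Theorem~\ref{t:hard} holds with $O(m)$ objects.
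\end{theorem}
\begin{IEEEproof}
Express $\Psi$ by $O(m)$ one-in-three constraints. On a forced cycle,
place bits and choice gadgets as in Lemma~\ref{l:logic}, so that each
unforced edge along the cycle runs from red to blue. Insert one
exclusive-or per occurrence, but now allow its rungs to cross other
edges. Reverse the numbering of the $b_i$ if necessary, so that $a_i$
and $b_i$ differ in color. The graph has $\nu=O(m)$ vertices, and it is
Hamiltonian exactly when $\Psi$ is satisfiable.

Its maximal forced paths match the vertices of degree at least three
into pairs $(s_i,g_i)$, with $s_i$ red and $g_i$ blue. The unforced
edges form a planar graph $\Gamma$ on these vertices. A Hamiltonian
cycle corresponds to a perfect matching of $\Gamma$ that forms one
cycle with the pairs. Realize $\Gamma$ by Lemma~\ref{l:pack}, without
ports. Rotate the packing so that every line through two centers makes
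an angle $\Omega(\nu^{-2})$ with both directions $(1,\pm1)$. One of
$O(\nu^2)$ equally spaced rotations does this.

Let $M=100(\nu+1/\gamma)$. Let $g_i'$ be the point at height $M+i$ on
the ray from $s_i$ in direction $(1,1)$. Let $s_i'$ be the point at the
same height on the ray from $g_i$ in direction $(-1,1)$. Type 1 has
starts $s_i$ and goals $g_i'$. Type 2 has starts $s_i'$ and goals
$g_i$. Each move of a closed tour has a lower bound:
\begin{itemize}
\item A move with a type-1 object is at least as long as its projection
on $(1,1)$. Equality holds only for $s_ig_i'$.
\item A move with a type-2 object is at least as long as its projection
on $(1,-1)$. Equality holds only for $s_i'g_i$.
\item An empty move $gs$ has length at least $a_g+a_s$, where $a$ is
the radius at a disc center and $|x|$ at a new point. Equality holds
only for edges of $\Gamma$ and for $g_i's_i'$. A move between a center
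and a new point has length over $1.3M$ and bound under $1.1M$.
\end{itemize}
The bounds have the same sum for every closed tour. This sum is
attained exactly when the graph is Hamiltonian, with the paths
$s_ig_i's_i'g_i$ in place of the forced paths. Every strict inequality
above has a margin of $2^{-m^{O(1)}}$, so the coordinates can be
rounded as before. For the labeled variant, prescribe the moves
$s_ig_i'$ and $s_i'g_i$.
\end{IEEEproof}

\begin{remark}
Up to factors polynomial in the input length, an algorithm for \uno
with running time $2^{O(\sqrt n(\log n)^{1/2-a})}$ would solve \sat in
time $2^{O(m/(\log m)^{a})}$. For two types, a running time of
$2^{O(n^{1-a})}$ would give $2^{O(m^{1-a})}$.
\end{remark}

\section{An Exact Algorithm for \uno}\label{s:alg}

The algorithm splits the points into two parts, guesses the moves
between the parts, and recurses. The main task is to produce a short
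list of guesses without knowing the optimal plan.

Let $P$ be the set of $N=2n+2$ points. Assume \emph{general position}:
no three points are collinear, no three segments spanned by $P$ cross
in one point, and all points and crossings have distinct
$x$-coordinates. A symbolic perturbation \cite{EM} achieves this. A
path that is optimal after a sufficiently small perturbation is also
optimal before it. The perturbed points are used only to generate
guesses, and lengths are measured at the original points.

\subsection{Crossings of an Optimal Plan}

The \emph{crossing graph} of a straight-line graph has one vertex per
edge, and joins two of them when the edges cross. Call a straight-line
graph \emph{tame} if it has maximum degree at most two and its crossing
graph is outerplanar.

\begin{lemma}\label{l:cross}
In general position, every optimal path is tame.
\end{lemma}
\begin{IEEEproof}
Let the path be $v_0v_1\cdots v_{N-1}$ and write $e_i=v_{i-1}v_i$. Two
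crossing edges are the diagonals of a convex quadrilateral, so they are
together longer than either pair of opposite sides.

Suppose that $e_i$ crosses $e_j$, with $i<j$. If $j-i$ were odd,
reversing $v_i\cdots v_{j-1}$ would give a shorter alternating path. So
$j-i$ is even. Suppose further that $e_k$ crosses $e_l$, with
$i<k<j<l$. Then
\[
v_0\cdots v_{i-1},\ v_j\cdots v_{l-1},\ v_k\cdots v_{j-1},\
v_i\cdots v_{k-1},\ v_l\cdots v_{N-1}
\]
is alternating. It replaces both pairs of diagonals by opposite sides,
so it is shorter, a contradiction. Hence the crossing graph has no
crossing chords when $e_1,e_2,\dots$ are placed in order on a circle.
\end{IEEEproof}

Subgraphs of tame graphs are tame. Every subgraph of an outerplanar
graph has a vertex of degree at most two, which gives the next
observation.

\begin{observation}\label{o:tame}
In a tame graph, each crossing can be assigned to one of its two edges
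so that no edge receives more than two. Any $j$ edges have at most $2j$
crossings. The graph is a union of three crossing-free graphs.
\end{observation}

A set of $j$ points carries only $2^{O(j)}$ crossing-free straight-line
graphs \cite{ACNS}, and backtracking lists them in $2^{O(j)}$ time.
Thus a tame graph on $j$ \emph{known} points can be specified by $O(j)$
bits.

\subsection{A Decomposition with Few Long Edges}\label{s:dec}

Let $G$ be a tame graph on $U\subseteq P$, where $u=|U|$ is at least a
large constant $u_0$. Put $L=\lceil\log u\rceil$.

Take a set $R$ of edges of $G$ and a set $V\subseteq U$ of \emph{extra
points}. The \emph{sources} are the extra points, the endpoints of $R$,
and the crossings within $R$. From each source, draw an open vertical
\emph{wall} upward and another downward, each up to the next edge of
$R$ or to infinity. This gives the vertical decomposition
$\mathcal D(R,V)$. Its \emph{cells} are its vertices, its open
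one-dimensional pieces, and its open, possibly unbounded or triangular,
trapezoids. They partition the plane, and there are $O(|R|+|V|+1)$ of
them. For $e\notin R$, let $\beta_e$ be the number of cells that $e$
meets.

\begin{lemma}\label{l:dec}
There are $R$ and $V$ with $|R|=O(u/L)$ and $|V|=O(1)$ such that:
\begin{enumerate}
\item[(a)] every cell contains fewer than $u/10$ points of $U$;
\item[(b)] $\sum_{e\notin R}\beta_e^2=O(u)$;
\item[(c)] every cell meets $O(L)$ edges $e\notin R$ with $\beta_e>1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Begin with a set $R_0$ of $O(u/L)$ edges such that:
\begin{enumerate}
\item[(i)] a vertical segment that avoids $R_0$ meets fewer than $L$
edges;
\item[(ii)] among any $L$ edges that cross one edge consecutively, one
is in $R_0$;
\item[(iii)] every edge with more than $L$ crossings is in $R_0$.
\end{enumerate}
There are at most $2u$ crossings, so (ii) and (iii) cost $O(u/L)$
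edges. For (i), use the following theorem \cite{CGKS,MV}. If every $j$
elements of a set system induce $O(jl^{c})$ sets of size at most $l$,
for a constant $c$, then $O(1/\varepsilon)$ elements suffice to meet
all sets that contain an $\varepsilon$ fraction of the elements. Here
the sets consist of the edges met by a vertical segment. A sweep over
$j$ edges has $O(j)$ events, and each creates $O(l^2)$ sets of size at
most $l$. So the theorem applies.

The set is now enlarged in rounds, favoring edges that cross many
walls. The \emph{candidate sources} of an edge are its endpoints and
its assigned crossings, at most four points in all. Let
$R_{-1}=\emptyset$ and $w_i=8|R_i\setminus R_{i-1}|$. In round $i$,
draw walls from the candidate sources of $R_i\setminus R_{i-1}$,
stopping at $R_i$. There are at most $w_i$ of them. For $e\notin R_i$,
let $k_i(e)$ count those that cross $e$. By (i),
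$\sum_e k_i(e)\le Lw_i$.

Form $R_{i+1}$ by adding each $e\notin R_i$ independently with
probability $p_e=\min\{1,k_i(e)/(48L)\}$. At most $w_i/48$ edges are
added in expectation. Cut the walls of this round back to $R_{i+1}$,
and let $k_i'(e)$ count those that still cross $e$. A wall that met
$e_1,e_2,\dots$ in this order still crosses $e_j$ with probability
$\prod_{l\le j}(1-p_{e_l})$. If this is nonzero, then
$k_i(e_j)=48Lp_{e_j}$. Since
$\sum_jp_{e_j}\prod_{l\le j}(1-p_{e_l})\le1$, summing over the walls
gives
\[
\mathbb E\sum_e k_i'(e)^2\le\mathbb E\sum_e k_i(e)k_i'(e)\le48Lw_i .
\]
By Markov's inequality, some outcome adds at most $w_i/16$ edges and
has $\sum_ek_i'(e)^2\le144Lw_i$. Fix it. Then $w_{i+1}\le w_i/2$, so
the process ends with a set $R$ of size $O(u/L)$.

Every source of $\mathcal D(R,\emptyset)$ is a candidate source of an
edge in $R$. So the number $k(e)$ of its walls that cross $e\notin R$
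is at most $\sum_ik_i'(e)$, and
\[
\|k\|_2\le\sum_i12\sqrt{Lw_i}=O(\sqrt u).
\]

Let $x(e)$ count the edges of $R$ that cross $e\notin R$, and let $B$
consist of the edges with $x(e)\ge4$. Observation~\ref{o:tame} gives
$\sum_Bx(e)\le2|R|+2|B|$, so $\sum_Bx(e)\le4|R|$. By (iii),
$\sum x(e)^2\le9u+4L|R|=O(u)$.

In each trapezoid with at least $u/10$ points, put every
$\lfloor u/20\rfloor$-th point in $x$-order into $V$. This gives (a)
with $|V|=O(1)$, and adds $O(1)$ to each $k(e)$. Since
$\beta_e\le2k(e)+2x(e)+3$, (b) follows.

For (c), a vertex meets at most two edges. A wall meets fewer than $L$
by (i). A piece of an edge that contains no crossing with $R$ is
crossed by fewer than $L$ by (ii). The boundary of a trapezoid consists
of $O(1)$ such parts, and an edge that meets the trapezoid and has
$\beta_e>1$ meets this boundary.
\end{IEEEproof}

\subsection{A Short List of Cuts}\label{s:cuts}

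Put $\lambda=\lambda(u)=\sqrt{uL}$. A \emph{cut} of $U$ is a pair
$(A,C)$, where $A\subset U$ has $u/10\le|A|\le9u/10$ and $C$ is a set
of segments between $A$ and $U\setminus A$. It \emph{fits} $G$ if $C$
is exactly the set of edges of $G$ between these parts.

\begin{lemma}\label{l:cuts}
Given only $U$, one can list in $2^{O(\lambda)}$ time a family of cuts
with $|C|=O(\lambda)$ such that every tame graph on $U$ is fitted by
one of them.
\end{lemma}
\begin{IEEEproof}
Fix $G$. It suffices to describe a fitting cut with $O(\lambda)$ bits,
so that it can be decoded from $U$ in $2^{O(\lambda)}$ time. The list
is then obtained by decoding all strings of that length and discarding
results that violate the size bounds.

\emph{A sweep.} Take the decomposition of Lemma~\ref{l:dec}. Call two
cells incident if one lies in the closure of the other. The incidence
graph is planar. By Koebe's theorem, the cells can be represented, in a
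separate plane, by discs with disjoint interiors such that incident
cells have touching discs. Give the center for a cell $\sigma$ the
weight $|\sigma\cap U|$.

A smallest closed disc of weight at least $u/10$ has positive radius,
by (a). Scale it to be the unit disc at the origin. The concentric disc
of radius 2 is covered by nine discs of radius less than 1, so its
weight is less than $9u/10$.

Apply the function $z\mapsto\min\{|z|,3\}$ to the disc of $\sigma$. Let
$I_\sigma$ be the resulting interval, $\omega_\sigma$ its length, and
$f(\sigma)$ the value at the center. The disc of $\sigma$ contains a
disc of diameter $\omega_\sigma$ within distance 3 of the origin.
Comparing areas gives
\begin{equation}\label{e:area}
\sum_\sigma\omega_\sigma^2\le36 .
\end{equation}
For $p\in\sigma$, put $f(p)=f(\sigma)$. A level $\tau$ \emph{hits}
$\sigma$ if $\tau\in I_\sigma$. Incident cells have intersecting
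intervals. Therefore:
\begin{itemize}
\item[($*$)] If a connected set meets no cell hit by $\tau$, then the
intervals of all cells that it meets lie on one side of $\tau$.
\end{itemize}

For $e=pq\notin R$, put $d_e=|f(p)-f(q)|$. This is zero if
$\beta_e=1$. Otherwise let $\Omega_e$ be the sum of $\omega_\sigma^2$
over the cells that $e$ meets. Cauchy--Schwarz gives
$d_e\le\sqrt{\beta_e\Omega_e}$. By (c) and \eqref{e:area},
$\sum\Omega_e=O(L)$. With $\mu=\sqrt{L/u}$, H\"older's inequality and
(b) give
\begin{equation}\label{e:moment}
\sum_ed_e^{4/3}\le\Big(\sum\beta_e^2\Big)^{1/3}
\Big(\sum\Omega_e\Big)^{2/3}=O(u\mu^{4/3}).
\end{equation}

\emph{Choice of a level.} Let $J=\lceil\log L\rceil$, and let
$\delta_j=8^j\mu$ for $0\le j\le J$. Choose $t$ uniformly in $[1,2]$,
and set
\begin{align*}
A&=\{p\in U:f(p)\le t\},\\
Y_j&=\{p\in U:t-\delta_j<f(p)\le t+\delta_j\}.
\end{align*}
The size of $A$ is as required. Let $C$ be the set of edges leaving
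$A$. For $e\in C\setminus R$, put $e$ in $C_j$ if $j$ is the least
index with $d_e\le\delta_j$, and in $C_{J+1}$ if there is none. For
$j\le J$, the endpoints of $C_j$ lie in $Y_j$.

An edge $e\notin R$ is cut with probability at most $d_e$. Since
$u\mu=\lambda$, it follows that $\mathbb E|C_0|\le\lambda$. For
$j\ge1$, \eqref{e:moment} gives
\[
\mathbb E|C_j|\le\delta_{j-1}^{-1/3}\sum_ed_e^{4/3}=O(2^{-j}\lambda).
\]
Also, $\mathbb E|Y_j|\le2\cdot8^j\lambda$. Each of the $2J+3$ levels
$t$ and $t\pm\delta_j$ hits at most
$\sum\omega_\sigma=O(\sqrt{u/L})=O(\lambda/L)$ cells in expectation.
Call $t\pm\delta_J$ the \emph{outer} levels. Since $\sum(j+1)^{-2}$
converges, Markov's inequality yields a single $t$ such that, for a
constant $K$ and $a_j=K(j+1)^22^{-j}\lambda$:
\begin{itemize}
\item $2|C_j|\le a_j$ and $|Y_j|\le16^ja_j$ for all $j\le J$;
\item $|C_{J+1}|=O(\lambda/L)$;
\item the outer levels hit $O(\lambda/L)$ cells, and all levels
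together hit $O(J\lambda/L)$ cells.
\end{itemize}

\emph{Describing one side of a level.} The \emph{support} of a cell
consists of the edges of $R$ that contain it, that carry its top or
bottom side if it is a trapezoid, or that contain a source in its
closure. It has $O(1)$ edges, each of which meets the closure of the
cell.

Suppose that $R'\subseteq R$ contains the supports of all cells hit by
$\tau$. Removing edges only lengthens the walls of the remaining
sources. So every hit vertex, every hit one-dimensional cell, and the
boundary of every hit trapezoid lie on the edges, walls and vertices of
$\mathcal D(R',V)$. A trapezoid of $\mathcal D(R',V)$ therefore either
lies inside one hit trapezoid or meets no hit cell. By ($*$), the truth
value of $f\le\tau$ is constant on it in both cases. By general
position, each point of $U$ is a vertex of $\mathcal D(R',V)$ or lies
in one of its trapezoids. Thus, given $R'$ and $V$, the set
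$\{p\in U:f(p)\le\tau\}$ takes $O(|R'|+1)$ bits.

\emph{The description.} It has three parts.

First, write down $V$ and the set $R^{\rm out}$ of support edges of
cells hit by the outer levels. Each point takes $L$ bits, for a total
of $O(\lambda)$. A further $O(\lambda/L)$ bits determine $Y_J$. Let $Z$
consist of $Y_J$ and the endpoints of $R^{\rm out}$. Then
$|Z|=O(L^4\lambda)$.

Second, describe the set $R^{\rm all}$ of support edges of cells hit by
any of the levels. Its endpoints lie in $Z$. Indeed, let
$g\notin R^{\rm out}$ support such a cell $\sigma$. Every cell in the
connected set $\sigma\cup g$ has $g$ in its support, so none is hit by
an outer level. The interval $I_\sigma$ contains a level between the
outer ones. By ($*$), the endpoints of $g$ lie in $Y_J$.

A set of at most $\alpha a$ points, where $\alpha\ge1$, has at most
$(e\alpha)^a$ subsets of size at most $a$. Hence the $O(J\lambda/L)$
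endpoints of $R^{\rm all}$ take $O(J^2\lambda/L)$ bits as a subset of
$Z$. The tame graph $R^{\rm all}$ on them takes $O(J\lambda/L)$ bits.
The sets $A,Y_0,\dots,Y_J$ then take $O(J^2\lambda/L)$ bits. All of
these amounts are $O(\lambda)$.

Third, describe $C$. By ($*$), an edge in $C\cap R$ contains a cell hit
by $t$. It lies in $R^{\rm all}$, so it is already determined. Write
down $C_{J+1}$ point by point, with $O(\lambda)$ bits. For $j\le J$,
give the endpoints of $C_j$ as a subset of $Y_j$, and then the tame
graph $C_j$ on them. This takes $O((j+1)a_j)$ bits, and
$\sum_j(j+1)a_j=O(\lambda)$. The same bounds give $|C|=O(\lambda)$.
Every decoding step takes $2^{O(\lambda)}$ time.
\end{IEEEproof}

\subsection{Algorithmic Solution}

A subproblem is a set $U\subseteq P$ with prescribed degrees
$d:U\to\{0,1,2\}$. A \emph{partial solution} is an acyclic set of
red--blue edges on $U$ with these degrees. Its paths induce a perfect
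matching on $B=d^{-1}(1)$.

Partial solutions are pruned by a theorem of Bodlaender, Cygan, Kratsch
and Nederlof \cite{BCKN}. Given a weighted family $\mathcal F$ of
perfect matchings on $B$, one can find in $|\mathcal F|2^{O(|B|)}$
time, apart from sorting, a subfamily of at most $2^{|B|}$ members with
the following property. For each perfect matching on $B$, the least
weight of a member that forms a single cycle with it is unchanged. Call
this operation \textsc{Reduce}.

Alg.~\ref{a:solve} is first called with $U=P$, with degree 1 at $s_M$
and $g_M$ and degree 2 elsewhere. The shortest returned path is the
output.

\begin{algorithm}
\small\DontPrintSemicolon
\KwIn{Points $U$ and degrees $d$.}
\KwOut{A family of partial solutions.}
\lIf{$|U|<u_0$}{\Return all partial solutions}
$\mathcal F\gets\emptyset$\;
\For{each cut $(A,C)$ listed by Lemma~\ref{l:cuts}}{
 $d'\gets d-\deg_C$\;
 \If{$d'\ge0$ and all edges of $C$ are red--blue}{
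  $\mathcal F_1\gets\textsc{Solve}(A,d')$\;
  $\mathcal F_2\gets\textsc{Solve}(U\setminus A,d')$\;
  add to $\mathcal F$ every acyclic $F_1\cup C\cup F_2$ with
  $F_i\in\mathcal F_i$\;}}
\Return $\textsc{Reduce}(\mathcal F)$\;
\caption{\textsc{Solve}}\label{a:solve}
\end{algorithm}

\begin{theorem}\label{t:alg}
\uno with $n$ objects, and hence the bipartite \tsp on $n$ red and $n$
blue points in the Euclidean plane, can be solved exactly by a
deterministic real-RAM algorithm in $2^{O(\sqrt{n\log n})}$ time.
\end{theorem}
\begin{IEEEproof}
A call at depth $i$ has at most $0.9^iN$ points, and the values
$\lambda(0.9^iN)$ sum to $O(\lambda(N))$. By Lemma~\ref{l:cuts}, there
are $2^{O(\lambda(N))}$ calls. A point of $B$ is a rest position or an
endpoint of an edge guessed by an ancestor call, so
$|B|=O(\lambda(N))$. Each call therefore does $2^{O(\lambda(N))}$ work.

Every set returned by the first call is a feasible path. To prove
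optimality, fix an optimal path $T$ that is tame, by
Lemma~\ref{l:cross}. Say that an edge set $W$ \emph{completes} $F$ if
their disjoint union is a feasible path. The following claim is proved
by induction on $|U|$. If $d$ is the degree function of the induced
graph $T[U]$, and $W$ completes $T[U]$, then $W$ completes some member
of $\textsc{Solve}(U,d)$ that is no longer than $T[U]$.

The base case is immediate. Otherwise $T[U]$ is tame, so some listed
cut $(A,C)$ fits it. The set $W\cup C\cup T[U\setminus A]$ completes
$T[A]$, and the induction gives a replacement $F_1\in\mathcal F_1$.
Next, $W\cup C\cup F_1$ completes $T[U\setminus A]$, which gives a
replacement $F_2\in\mathcal F_2$. Thus $F_1\cup C\cup F_2$ is put in
$\mathcal F$, is completed by $W$, and is no longer than $T[U]$.

If $B$ is empty, the only partial solution is the empty one, and it is
kept. Otherwise, $W$ together with an added edge $s_Mg_M$ is a union of
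paths that induces a perfect matching on $B$. It completes a partial
solution exactly when their two matchings form a single cycle. So
\textsc{Reduce} preserves the claim. Taking $U=P$ and $W=\emptyset$
proves the theorem.
\end{IEEEproof}

\begin{remark}\label{r:bits}
For any edge weights, the proof shows that the output weighs no more
than $T$. With distances rounded to $j$ binary places, the algorithm
therefore finds a plan within $O(n2^{-j})$ of the optimum. For rational
input, it uses $2^{O(\sqrt{n\log n})}$ bit operations times a
polynomial in $j$ and the input length. This accuracy, with polynomial
$j$, decides the instances of Theorem~\ref{t:hard}.
\end{remark}

\begin{remark}
Theorem~\ref{t:alg} also holds for any other norm whose distances are
supplied, such as the maximum norm of a gantry robot. Among the optimal
paths for the perturbed points, take one of least Euclidean length. The
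exchanges in Lemma~\ref{l:cross} do not increase length in any norm, so
this path is tame.
\end{remark}

\section{Conclusion}

Without overlaps, an optimal plan for interchangeable objects has an
outerplanar crossing graph. It therefore has balanced cuts with
descriptions of $O(\sqrt{n\log n})$ bits, and it can be found in
$2^{O(\sqrt{n\log n})}$ time. The same quantity appears in the other
direction, since $n$ such objects can encode a formula with
$\Omega(\sqrt{n\log n})$ clauses. Objects of two types can encode
$\Omega(n)$ clauses.

The constants in the algorithm are large, and no practical speedup is
claimed. It remains open whether the factor $\sqrt{\log n}$ can be
avoided when the table is only polynomially larger than the objects.
Unlabeled instances with overlaps also remain open, because the
exchanges of Lemma~\ref{l:cross} may violate the order in which goals
become free.

\end{document}
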